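\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VS}{\mathcal{V}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\title{The Number of Haar Coefficients Needed to Prove Equivalence
Under All Variable Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
Matching spectral coefficients prove two circuits equivalent when only one
Boolean function has those coefficients.  Under a single variable order, a set
of modified-Haar coefficients that does this for every function of $n$
variables must contain all $2^n$ of them.  The Haar spectrum depends on the
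variable order, however, and this paper asks how many coefficients are needed
when every order is available.  The answer is
\[
\Bigl(\frac{4}{\log_2(4/3)}+o(1)\Bigr)\frac{2^n}{n},
\]
where the constant is $9.637\ldots$, and the same formula holds for cofactor
output probabilities.  One fixed set of this size separates every pair of
functions.  With a constant fraction fewer observations, almost every function
is left undetermined, even by a randomized policy that selects each
coefficient from the values already seen.  The lower bound is a spectral
estimate.  The upper bound selects cofactors greedily against a lattice
determinant, using an inequality for three rational subspaces, and then packs
truth-table bits into integers to remove a logarithmic loss.  The result is
asymptotic and concerns the number of observations.  No efficient algorithm
for finding the set is claimed.
\end{abstract}

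\section{Introduction}
\label{sec:intro}

\IEEEPARstart{S}{pectral} equivalence checking compares two circuits one
coefficient at a time.  A disagreement ends the comparison.  An agreement
narrows the \emph{version space}, the set of Boolean functions that have all
the values seen so far, and the comparison becomes a proof when that set has
one member.  Thornton~\cite{thornton2026}, completing a method of Thornton,
Drechsler and G\"unther~\cite{tdg2002}, counts the version space exactly for
any set of modified-Haar coefficients taken from one block tree.  This paper
concerns the number of coefficients it takes to bring the count down to one.

\subsection{The Question}

Write $N=2^n$ for the length of the truth table.  It is remarked
in~\cite{thornton2026} that a proof of equivalence takes all $N$ Haar
coefficients, just as it takes all $N$ test vectors.  For a set of
coefficients that has to serve every function, this is correct as long as
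there is one block tree.  But the tree is determined by an order of the
variables, and a circuit does not come with an order.  Reordering merely
permutes the test vectors and the Walsh coefficients.  It produces new Haar
coefficients, $n3^{n-1}+1$ in all, each obtained from at most two cofactor
output probabilities.

It is therefore natural to ask how many of these coefficients are enough.
Linear algebra offers no saving, since fewer than $N$ linear functionals
always have a kernel.  A saving is possible only if that kernel can be made to
avoid every difference of two truth tables.

\subsection{The Answer}

Logarithms are to base two unless written $\ln$.  Put
\[
\alpha=\tfrac14\log\tfrac43=0.10375\ldots
\]
We prove that the smallest set of Haar coefficients separating all Boolean
functions has $(1+o(1))N/(\alpha n)$ members.  In the language of version
spaces, a coefficient supplies one bit on average over a complete run under
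one order, and $\alpha n$ bits when the orders are mixed as well as possible.
Individual coefficients can carry about $n/2$ bits, but no policy sustains a
rate above $(\alpha+o(1))n$ until a random function is identified.  That
includes the maximum-entropy rule of~\cite{thornton2026}, extended to all
orders.  To first order, nothing is gained by adaptivity, by randomization, or
by giving up on a fixed fraction of the functions.

Section~\ref{sec:haar} fixes the notation, states the main theorem and reviews
earlier work.  Section~\ref{sec:lower} proves the lower bound.  The upper
bound takes two steps, with Section~\ref{sec:int} treating tables of large
integers and Section~\ref{sec:bool} reducing truth tables to that case.
Section~\ref{sec:disc} discusses the limits of the result.

\section{The Haar Transform Under All Variable Orders}
\label{sec:haar}

\subsection{Subcube Rows and Haar Rows}

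A function $f$ is represented by its truth table $\hat s\in\{\pm1\}^N$,
indexed by $\{0,1\}^n$.  An observation is the inner product of $\hat s$ with
a \emph{row}.  Let
\[
e_0=(1,0),\qquad e_1=(0,1),\qquad e_*=(1,1).
\]
A \emph{subcube row} is a Kronecker product
$e_w=e_{w_1}\otimes\dots\otimes e_{w_n}$ with $w\in\{0,1,*\}^n$.  It reads the
signed sum of a cofactor, which is equivalent to the output probability of
that cofactor.  When $w$ contains no $*$ it is a \emph{point row}, that is, a
test vector.

A \emph{Haar row} is either the all-ones row or a Kronecker product in which
one factor is $(1,-1)$ and the others are among $e_0,e_1,e_*$.  These are
exactly the rows of the modified Haar matrices of the $n!$ variable orders.
To place such a product in a block tree, list the fixed variables first, the
differenced variable next, and the free variables last.

A set of rows is \emph{$R$-detecting} if no nonzero integer vector $z$ with
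$\|z\|_\infty\le R$ is orthogonal to all of them.  The halved differences of
truth tables are exactly the vectors in $\{0,\pm1\}^N$.  A set of rows
therefore separates all Boolean functions if and only if it is $1$-detecting,
and we then call it \emph{complete}.

\begin{theorem}[Size of a complete set]
\label{thm:main}
Let $m(n)$ be the least size of a complete set of Haar rows.  Then
\[
1-O\Bigl(\sqrt{\tfrac{\log n}{n}}\Bigr)\;\le\;\frac{m(n)}{N/(\alpha n)}
\;\le\;1+O\Bigl(\tfrac{\log\log n}{\log n}\Bigr).
\]
The same bounds hold for complete sets of subcube rows.
\end{theorem}

Throughout the paper, implied constants are absolute and $n$ is taken to be
sufficiently large.

\subsection{Why Many Orders Are Needed}

\begin{proposition}[Few orders]
\label{prop:few}
A complete set of Haar rows from one variable order contains all $N$ rows.
A complete set drawn from $r$ orders has at least $N/2^r$ rows.
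\end{proposition}

\begin{proof}
The rows of one order are mutually orthogonal and have entries in
$\{0,\pm1\}$, so an omitted row is an undetected difference.

For $r$ orders, let $S$ be the set of variables that come last in at least one
of them.  For each assignment $a$ to the other variables, let $z_a$ be the
$\pm1$ parity of the variables in $S$ on the subcube selected by $a$, and zero
elsewhere.  A row with the factor $e_*$ at a variable of $S$ is orthogonal to
every $z_a$.  Every other available row is supported on one edge with
direction in $S$, and so detects at most one $z_a$.  There are
$2^{n-|S|}\ge N/2^r$ vectors to detect.
\end{proof}

The first argument also shows that a complete set of Walsh rows contains all
$N$ of them.

\subsection{Lineage and Past Results}

If the sum over an arbitrary subset of the truth table may be observed, the
problem is coin weighing with a spring scale.  Erd\H{o}s and
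R\'enyi~\cite{erdos1963} proved the lower bound $(2-o(1))N/n$ for fixed sets
of weighings, and Lindstr\"om~\cite{lindstrom1965} and Cantor and
Mills~\cite{cantor1966} attained it.  Bshouty and Mazzawi~\cite{bshouty2009}
construct related matrices whose rows are Kronecker products of a constant
number of long vectors.  Here each row has $n$ factors of length two, so only
$3^n$ of the $2^N$ subsets may be weighed.  Theorem~\ref{thm:main} says that
this restriction costs a factor of $4.818\ldots$ in the limit.  Subcube sums
were considered as queries by Voronenko~\cite{voronenko2009}, for read-once
functions.

The closest earlier upper bounds concern random tables.  Haghighatshoar, Abbe
and Telatar~\cite{hat2012} show that $o(N)$ rows of a Hadamard matrix retain
almost all the entropy of a discrete memoryless source, and their argument
applies equally to subcube rows.  Anthony~\cite{anthony2026} determines how
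many Fourier levels identify a random Boolean function, and deduces that a
fixed set of $O(N\sqrt{(\log n)/n})$ Walsh coefficients identifies almost
every function.  Those levels are spanned by equally many subcube rows, the
monomials of low degree.  Theorem~\ref{thm:main} lowers the resulting number
of subcube rows to order $N/n$, finds the constant, and covers every function.
The number $2^{2\alpha}=2/\sqrt3$ has appeared with subcubes before:
Matou\v{s}ek, Nikolov and Talwar~\cite{mnt2014} show that their discrepancy is
$(2/\sqrt3)^{n+o(n)}$.

Several ingredients below are borrowed.  The closed subspaces of
Section~\ref{sec:int} come from the canonical filtration of a lattice, due to
Stuhler and Grayson~\cite{grayson1984}.  The reverse Minkowski
theorem~\cite{rsd2024} is applied to a lattice of undetected differences
in~\cite{anthony2026}, which credits a note of Plasma AI for the approach.
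Lemma~\ref{lem:rank} adapts to subspaces the coalition argument of Kahn, Kalai
and Linial~\cite{kkl1988}.  Combining $0/1$ rows so that they expose weights
$1,2,4,\dots$ is the idea of~\cite{lindstrom1965,cantor1966}.  The main new
steps are the existence of an informative subcube at every stage
(Proposition~\ref{prop:good}) and the realization of binary weights by
subcubes with almost no waste (Proposition~\ref{prop:pack}).

\section{The Value of a Coefficient}
\label{sec:lower}

A \emph{policy} selects each row using only the earlier observed values and
its own random bits.  Let $\VS_m$ be the version space after $m$ observations.
The idea of the lower bound is that large subcubes are informative mostly
about low-degree Walsh coefficients, and there are few enough of those to give
them all away.

\begin{theorem}[Rate limit]
\label{thm:lower}
Let a policy observe a uniformly random Boolean function through $m$ rows,
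each a Haar row or a subcube row.  With probability at least $1-2/N$,
\[
\log|\VS_m|\;\ge\;N-\frac Nn-m\Bigl(\alpha n+O\bigl(\sqrt{n\log n}\bigr)\Bigr).
\]
\end{theorem}

\begin{proof}
Put $\tau=\sqrt{2n\ln n}$, and let $P$ be the orthogonal projection onto the
span of the Walsh characters of degree at least $n/2-\tau$.  By Hoeffding's
inequality there are at most $N/n^4$ other characters.  Each Walsh coefficient
has at most $N+1$ values, so $\hat s-P\hat s$ has at most $2^{(n+1)N/n^4}$
values.

A subcube row $v$ with $d$ free variables has $\|v\|^2=2^d$, and this mass is
spread equally over the characters in its $n-d$ fixed variables.  Let $\xi$ be
binomial with parameters $n-d$ and $1/2$.  Since $\mathbb{E}\,3^{\xi}=2^{n-d}$,
Markov's inequality gives
\[
\|Pv\|^2=2^d\Pr[\xi\ge n/2-\tau]\le 2^n3^{\tau-n/2}=3^{\tau}2^{2\alpha n}.
\]
Replacing a factor $e_*$ by $(1,-1)$ raises every degree by one.  Thus every
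available row satisfies $\|Pv\|\le\sigma$, where
$\sigma^2=3^{\tau+1}2^{2\alpha n}$.

Call $\hat s$ \emph{typical} if $|\langle\hat s,Pv\rangle|\le3\sqrt n\,\sigma$
for all available rows $v$.  There are at most $4^n$ such rows, so by
Hoeffding's inequality $\hat s$ is atypical with probability at most
$2\cdot4^ne^{-9n/2}\le1/N$.

Fix the random bits of the policy.  For typical $\hat s$, the value observed
at a row $v$ is an integer within $3\sqrt n\,\sigma$ of
$\langle\hat s-P\hat s,v\rangle$.  Each row is determined by the preceding
values.  Typical functions therefore produce at most
\[
T=2^{(n+1)N/n^4}\bigl(7\sqrt n\,\sigma\bigr)^m
\]
sequences of values.  The version space consists of all functions producing
the same sequence.  Hence at most $2^N/N$ typical functions have
$|\VS_m|<2^N/(NT)$.  Taking logarithms proves the claim.
\end{proof}

A complete set has $|\VS_m|=1$ for every function, which gives the lower bound
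in Theorem~\ref{thm:main}.  Moreover, for fixed $\varepsilon>0$, a policy that
stops after $(1-\varepsilon)N/(\alpha n)$ observations leaves almost every
function among at least $2^{(\varepsilon-o(1))N}$ candidates.

\section{Construction I: Tables of Integers}
\label{sec:int}

The differences that a set of rows fails to detect form a lattice.  This
section chooses subcube rows so that every sublattice of that lattice has a
large determinant, and then removes the few short vectors that remain.

\subsection{Heights and Closed Subspaces}

The \emph{height} of a subspace $V\subseteq\Q^N$ is
$\hgt V=\log\det(V\cap\Z^N)$, where the determinant of a lattice is its
covolume in its real span.  We use four standard
facts~\cite{schmidt1991,grayson1984}.
\begin{enumerate}
\item[(H1)] $4^{\hgt V}$ is a positive integer, and $\hgt 0=\hgt\Q^N=0$.
\item[(H2)] $\hgt V^\perp=\hgt V$.
\item[(H3)] $\hgt V+\hgt W\ge\hgt(V+W)+\hgt(V\cap W)$.
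\item[(H4)] If $V\subseteq W$, the orthogonal projection of $W\cap\Z^N$ onto
$V^\perp$ is a lattice of determinant $2^{\hgt W-\hgt V}$.
\end{enumerate}

Fix a real number $h\ge1$ and define
\[
F_h(V)=\hgt V+h\dim V .
\]
The quantity $F_h(V)$ plays the role of the number of bits that the rows in
$V$ reveal about a table of $h$-bit integers, although the proofs do not use
this reading.  Both $F_h$ and $F_{h-1}$ satisfy (H3), and by (H1) each attains
a minimum on any nonempty family of subspaces.

Call $V$ \emph{closed} if $F_{h-1}(W)\ge F_{h-1}(V)$ for all $W\supseteq V$.
Equivalently,
\begin{equation}
F_h(W)-F_h(V)\ge\dim W-\dim V\quad\text{for }W\supseteq V.
\label{eq:closed}
\end{equation}
The zero subspace is closed.  Relative to a closed $V$, the \emph{gain} and
the \emph{rank} of a subspace $T$ are
\begin{align*}
g(T)&=\min\{F_h(W)-F_h(V):W\supseteq V+T\},\\
d(T)&=\dim(V+T)-\dim V.
\end{align*}
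Both are nonnegative.  The aim is to find a subcube row whose span has gain
close to $\alpha n$.

\subsection{The Gain from One Variable}

Each variable offers three vectors $e_0,e_1,e_*$ in a plane, and three vectors
in a plane cannot be mutually orthogonal.  The constant $\alpha$ measures the
least possible defect.  The analytic half of the next proof is the determinant
form of the geometric Brascamp--Lieb inequality~\cite{barthe1998}, which we
include for completeness.

\begin{lemma}[Three complementary sublattices]
\label{lem:hex}
Let $\Lambda$ be a lattice of full rank in $\R^{2d}$, and let
$\Lambda_1,\Lambda_2,\Lambda_3$ be sublattices of rank $d$, any two of which
span $\R^{2d}$.  Then
\[
\det\Lambda_1\,\det\Lambda_2\,\det\Lambda_3\ge2^{3\alpha d}(\det\Lambda)^{3/2}.
\]
\end{lemma}

\begin{proof}
Decompose a basis of the span of $\Lambda_3$ along the other two spans.  This
gives $2d\times d$ matrices $A_i$, whose columns are bases of the three spans,
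with $A_1+A_2+A_3=0$.  The number $\Delta=|\det[A_i\ A_j]|$ is then the same
for all $i\ne j$.  Write $\vol A_i=\det(A_i^{\mathsf T}A_i)^{1/2}$ and
$\det\Lambda_i=c_i\vol A_i$.  The sublattice $\Lambda_i+\Lambda_j$ has
determinant $c_ic_j\Delta\ge\det\Lambda$.  Multiplying over the three pairs,
\begin{equation}
c_1c_2c_3\ge(\det\Lambda/\Delta)^{3/2}.
\label{eq:index}
\end{equation}

Let $u_1,u_2,u_3\in\R^2$ be unit column vectors with sum zero, and put
$U_i=u_i\otimes I_d$.  Each $U_i$ has orthonormal columns, and
$\sum_iU_iU_i^{\mathsf T}=\tfrac32I_{2d}$.  There is a matrix $\Theta$ with
$\Theta U_i=A_i$ for all $i$, and it has
$|\det\Theta|=(2/\sqrt3)^d\Delta=2^{2\alpha d}\Delta$.

Put $G=\Theta^{\mathsf T}\Theta$.  By Jensen's inequality,
$\log(v^{\mathsf T}Gv)\ge v^{\mathsf T}(\log G)v$ for every unit vector $v$.
Take $v=U_ix$ and sum over an orthonormal basis of eigenvectors $x$ of
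$U_i^{\mathsf T}GU_i$ to obtain
\[
2\log\vol A_i\ge\tr\bigl(U_i^{\mathsf T}(\log G)U_i\bigr).
\]
The three right sides add up to $\tfrac32\log\det G=3\log|\det\Theta|$.  Hence
$\prod_i\vol A_i\ge2^{3\alpha d}\Delta^{3/2}$.  Multiply
by~\eqref{eq:index}.
\end{proof}

The subspaces that realize three gains need not be complementary, so the
inequality has to be extended to arbitrary triples.

\begin{lemma}[Three subspaces]
\label{lem:three}
For subspaces $X,Y,Z$ of $\Q^N$, put
\begin{align*}
S&=X+Y+Z,\qquad I=X\cap Y\cap Z,\\
J&=(X+Y)\cap(Y+Z)\cap(Z+X),\\
M&=(X\cap Y)+(Y\cap Z)+(Z\cap X).
\end{align*}
Then $F=F_h$ satisfies
\begin{multline*}
F(X)+F(Y)+F(Z)\ge F(S)+F(I)\\
+\tfrac12\bigl(F(J)+F(M)\bigr)+\tfrac{3\alpha}2(\dim J-\dim M).
\end{multline*}
\end{lemma}

\begin{proof}
We use the classification of triples of subspaces~\cite{etingof2011}.  The
ambient space is a direct sum of lines and planes such that each of $X,Y,Z$ is
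the sum of its intersections with the summands, and each plane meets $X,Y,Z$
in three distinct lines.  Here $M$ is the sum of the line summands lying in at
least two of the subspaces, and $J$ is $M$ together with the planes.  Every
identity between subspaces used below can be read off one summand at a time.

Write $\sum$ for a sum over $W\in\{X,Y,Z\}$, and put $W^\circ=(W+M)\cap J$.
Applying (H3) to $W,M$ and then to $W+M,J$ gives
\begin{multline}
F(W)+F(M)+F(J)\\
\ge F(W\cap M)+F(W+J)+F(W^\circ).
\label{eq:split}
\end{multline}
The spaces $X\cap M$ and $Y\cap M$ have sum $M$ and intersection $X\cap Y$.
The spaces $X\cap Y$ and $Z\cap M$ have sum $M$ and intersection $I$.  So
\[
\textstyle\sum F(W\cap M)\ge2F(M)+F(I).
\]
The three spaces $W+J$ are independent modulo $J$ and have sum $S$.  So
\[
\textstyle\sum F(W+J)\ge2F(J)+F(S).
\]
Any two of the spaces $W^\circ$ have intersection $M$ and sum $J$.  Let $2d=\dim
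J-\dim M$, project onto $M^\perp$, and apply Lemma~\ref{lem:hex} with (H4).
Since $\dim W^\circ=\tfrac12(\dim J+\dim M)$, the result is
\[
\textstyle\sum F(W^\circ)\ge\tfrac32\bigl(F(J)+F(M)\bigr)+3\alpha d.
\]
Now sum~\eqref{eq:split} over $W$ and substitute these three bounds.
\end{proof}

\begin{lemma}[Gain from one variable]
\label{lem:gain}
Let $V$ be closed, and let $T_0,T_1,T_*$ be subspaces any two of which have
sum $T$.  Then
\[
\tfrac13\bigl(g(T_0)+g(T_1)+g(T_*)\bigr)\ge\tfrac12g(T)+\tfrac\alpha2\,d(T).
\]
\end{lemma}

\begin{proof}
Let $X,Y,Z$ attain the minima that define the three gains.  Apply
Lemma~\ref{lem:three} and subtract $3F_h(V)$ from both sides.  The spaces $S$
and $J$ contain $V+T$, so together they contribute at least $\tfrac32g(T)$.
The spaces $I$ and $M$ contain $V$, so by~\eqref{eq:closed} they contribute at
least $\tfrac12(\dim M-\dim V)$.  Since $3\alpha<1$,
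\begin{multline*}
\tfrac12(\dim M-\dim V)+\tfrac{3\alpha}2(\dim J-\dim M)\\
\ge\tfrac{3\alpha}2(\dim J-\dim V)\ge\tfrac{3\alpha}2\,d(T).
\end{multline*}
Divide by three.
\end{proof}

\subsection{An Informative Subcube Exists}

A \emph{partial pattern} $w$ assigns symbols from $\{0,1,*\}$ to some of the
variables.  If $k$ variables are unassigned, let $E_w=e_w\otimes\Q^{2^k}$,
with the factors placed at their own variables.  This is the span of the
subcube rows that extend $w$.  Relative to a closed $V$, define
\[
\Gamma(w)=g(E_w)/2^k,\qquad D(w)=d(E_w)/2^k\le1.
\]
Choose an unassigned variable and write $wa$ for the pattern that gives it the
symbol $a$.  Any two of $E_{w0},E_{w1},E_{w*}$ have sum $E_w$.  For a
uniformly random symbol $a$, Lemma~\ref{lem:gain} and the subadditivity of
rank give
\begin{equation}
\mathbb{E}\,\Gamma(wa)\ge\Gamma(w)+\alpha D(w),\qquad
\mathbb{E}\,D(wa)\ge D(w).
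\label{eq:drift}
\end{equation}
Each variable thus earns $\alpha D$ bits.  To earn nearly $\alpha$, we first
spend a few variables on raising $D$.

We use the theorem of Kahn, Kalai and Linial~\cite{kkl1988} in the following
form.  There is an absolute constant $c_0>0$ such that, for $k\ge2$ and every
subset of $\{0,1\}^k$ of density $p$, there is a direction in which at least a
fraction $c_0\,p(1-p)(\log k)/k$ of the $2^{k-1}$ edges have exactly one end
in the subset.  Put $\eta=c_0(\log n)/(6n)$.

\begin{lemma}[Raising the rank]
\label{lem:rank}
If $w$ leaves $k\ge n/2$ variables unassigned and $D(w)>0$, then $w$ has an
extension $w'$ by one symbol with
\[
\frac1{D(w')}-1\le\frac1{1+\eta}\Bigl(\frac1{D(w)}-1\Bigr).
\]
\end{lemma}

\begin{proof}
Write $D=D(w)$ and $K=\{y\in\Q^{2^k}:e_w\otimes y\in V\}$, so that
$\dim K=(1-D)2^k$.  The \emph{leading point} of a nonzero vector is the
lexicographically last point of its support.  By Gaussian elimination, the set
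$\mathcal L\subseteq\{0,1\}^k$ of leading points of vectors in $K$ has $\dim
K$ elements.  Let $i$ be the direction that the theorem above supplies for
$\mathcal L$.

Put $K_a=\{y:e_a\otimes y\in K\}$, with $e_a$ placed at variable $i$, and let
$\gamma=\max_aD(wa)-D$.  Since $D(wa)=1-\dim K_a/2^{k-1}$, each $K_a$ has
dimension at least $\tfrac12\dim K-\gamma2^{k-1}$.  Let $K'=K_0\cap K_1$.  The
subspaces $e_0\otimes K_0+e_1\otimes K_1$ and $e_*\otimes K_*$ of $K$
intersect in $e_*\otimes K'$.  Therefore
\begin{align*}
\dim K'&\ge\dim K_0+\dim K_1+\dim K_*-\dim K\\
&\ge\tfrac12\dim K-3\gamma2^{k-1}.
\end{align*}
For $y\in K'$, both $e_0\otimes y$ and $e_1\otimes y$ lie in $K$.  Each
leading point of $K'$ thus gives an edge in direction $i$ with both ends in
$\mathcal L$.  At most $\dim K-2\dim K'\le6\gamma2^{k-1}$ edges in that
direction have exactly one end in $\mathcal L$.

As $(\log k)/k\ge(\log n)/n$, it follows that $\gamma\ge\eta D(1-D)$.  For the
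best symbol, then,
\[
\frac1{D(w')}-1\le\frac{1-D}{D}\cdot\frac{1-\eta D}{1+\eta-\eta D},
\]
and the last factor is at most $1/(1+\eta)$.
\end{proof}

Let $j$ be the least integer with $(1+\eta)^j\ge\log^2n$.  Then
$j=O(n\log\log n/\log n)$, and in particular $j\le n/2$.

\begin{proposition}[An informative subcube]
\label{prop:good}
If $V$ is closed and has codimension $\beta N>0$, there is a subcube row $v$
with
\[
g(\Q v)\ge\frac{\alpha(n-j)}{1+1/(\beta\log^2n)}.
\]
\end{proposition}

\begin{proof}
The empty pattern has $D=\beta$.  Applying Lemma~\ref{lem:rank} $j$ times
gives a pattern $w$ with $1/D(w)\le1+1/(\beta\log^2n)$.  Assign independent
uniform symbols to the other $n-j$ variables, one at a time.
By~\eqref{eq:drift} the expectation of $D$ stays at least $D(w)$, so the
expectation of $\Gamma$ grows by at least $\alpha D(w)$ at each step.
Initially $\Gamma(w)\ge0$.  At the end, $\Gamma$ is the gain of the span of a
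single subcube row.
\end{proof}

In plain terms, as long as the unexplored dimension is not very small, some
cofactor is worth almost $\alpha n$ further bits, whatever was observed
before.

\subsection{The Greedy Selection}

From here on, $\varepsilon_n$ denotes a quantity that is
$O(\log\log n/\log n)$ and depends only on $n$.  Its value may change from
line to line.

\begin{theorem}[A kernel with no dense sublattice]
\label{thm:greedy}
For every $h\ge1$ there is a set of at most
\[
(1+\varepsilon_n)\frac{hN}{\alpha n}+\frac Nn
\]
subcube rows such that every subspace $W$ orthogonal to all of them has
$\hgt W\ge(h-1)\dim W$.
\end{theorem}

\begin{proof}
Start from $V_0=0$.  Given a closed $V_t\ne\Q^N$, choose $v_t$ by
Proposition~\ref{prop:good}, and let $V_{t+1}$ minimize $F_{h-1}$ among the
subspaces containing $V_t+\Q v_t$.  Then $V_{t+1}$ is closed.  The gain of
$v_t$ is positive, so $v_t\notin V_t$, and the process reaches $\Q^N$.

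To count the steps, let $V_t$ have codimension $\beta_tN$.  At most $N/n$
steps have $\beta_t<1/n$.  For the others, consider
\[
\Phi_t=hN-F_h(V_t).
\]
This decreases from $hN$ to $0$, and at step $t$ it drops by at least the gain
of $v_t$.  Heights are nonnegative, so $\Phi_t\le h\beta_tN$.  When
$\beta_t\ge1/n$ we thus have $1/\beta_t\le\min(n,hN/x)$ for $0<x\le\Phi_t$,
and Proposition~\ref{prop:good} gives
\[
\alpha(n-j)\le\int_{\Phi_{t+1}}^{\Phi_t}
\Bigl(1+\frac{\min(n,hN/x)}{\log^2n}\Bigr)\,dx.
\]
The integral over all of $[0,hN]$ equals $hN\bigl(1+(1+\ln n)/\log^2n\bigr)$.
This proves the bound on the number of rows.

Now let $U=W^\perp$, which contains every $v_t$.  The space
$(U+V_t)\cap V_{t+1}$ contains $V_t+\Q v_t$, so its value under $F_{h-1}$ is
at least that of $V_{t+1}$.  Applying (H3) to $U+V_t$ and $V_{t+1}$ therefore
gives
\[
F_{h-1}(U+V_t)\ge F_{h-1}(U+V_{t+1}).
\]
Chaining these inequalities yields $F_{h-1}(U)\ge(h-1)N$.  By (H2), this says
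that $\hgt W\ge(h-1)\dim W$.
\end{proof}

\subsection{Removing the Short Vectors}

The reverse Minkowski theorem of Regev and
Stephens-Davidowitz~\cite{rsd2024} states that if $\Lambda$ is a lattice of
rank $r\ge1$ all of whose sublattices have determinant at least $1$, then
\begin{equation}
\sum_{z\in\Lambda\setminus\{0\}}e^{-\pi t^2\|z\|^2}\le\tfrac12
\quad\text{for }t\ge10(\log r+2).
\label{eq:rm}
\end{equation}
A small random set of test vectors turns this count into a guarantee for every
table.

\begin{theorem}[Tables of integers]
\label{thm:int}
For every integer $R\ge1$ there is an $R$-detecting set of at most
\[
(1+\varepsilon_n)\bigl(\log R+O(\log n)\bigr)\frac{N}{\alpha n}
\]
subcube rows.
\end{theorem}

\begin{proof}
Put $t=10(n+2)$, $\lambda=Rt\sqrt{\pi n}$ and $h=1+\log\lambda$, so that
$h=\log R+O(\log n)$.  Take the rows of Theorem~\ref{thm:greedy}, and let
$\Lambda$ be the lattice of integer vectors orthogonal to them.  We may assume
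$\Lambda\ne0$.  Every sublattice of rank $r$ has determinant at least
$\lambda^r$, so~\eqref{eq:rm} applied to $\lambda^{-1}\Lambda$ gives
\[
\sum_{z\in\Lambda\setminus\{0\}}e^{-\|z\|^2/(nR^2)}\le\tfrac12 .
\]
Add each point row independently with probability $1/n$.  A vector $z$ with
$\|z\|_\infty\le R$ has at least $\|z\|^2/R^2$ nonzero entries, so the new
rows miss its support with probability at most $e^{-\|z\|^2/(nR^2)}$.  The
enlarged set is therefore $R$-detecting with probability at least $1/2$.  By
Markov's inequality, more than $3N/n$ rows are added with probability at most
$1/3$.  Some outcome has both properties, and the terms of order $N/n$ are
absorbed in the $O(\log n)$.
\end{proof}

\section{Construction II: Truth Tables}
\label{sec:bool}

At $R=1$, Theorem~\ref{thm:int} is too large by a factor of order $\log n$.
That loss is additive in $\log R$, so it becomes negligible if each integer
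carries many truth-table bits.  This section uses a few of the variables to
pack bits into integers.  The difficulty is that subcube rows have entries $0$
and $1$, while packing needs the weights $1,2,4,\dots$ and cannot afford to
waste even a constant fraction of the rows.

For sets of rows $\mathcal A$ and $\mathcal B$ on disjoint sets of variables,
write $\mathcal A\otimes\mathcal B$ for the set of all their Kronecker
products.

\begin{proposition}[Packing]
\label{prop:pack}
Let $L\ge2$ be an integer and $k=16L^{10}$.  There is a set $\mathcal A$ of at
most $(1+O(1/L))2^k/L$ subcube rows on $k$ variables such that
$\mathcal A\otimes\mathcal B$ is complete whenever $\mathcal B$ is
$2^{L+1}$-detecting.
\end{proposition}

The next two subsections build $\mathcal A$ and prove the proposition.  The
\emph{weight} $|u|$ of a point is its number of ones, and $e_u$ is its point
row.

\subsection{Producing a Factor of Two}

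Put $q=L^2$, $r=2q^2$ and $s=8r$.  A \emph{star} in $\{0,1\}^s$ consists of a
center $c$ and $r$ neighbors of $c$ of weight $|c|+1$, called its
\emph{leaves}.  Fix a maximal family of stars whose leaf sets are pairwise
disjoint.  No condition is placed on the centers.

\begin{lemma}[Many leaves]
\label{lem:leaves}
At least a quarter of the points of $\{0,1\}^s$ are leaves of the family.
\end{lemma}

\begin{proof}
By maximality, every point has fewer than $r$ upper neighbors that are not
leaves.  Counting edges, the weights of the nonleaves add up to at most
$r2^s$.  Hence at most $2^s/2$ nonleaves have weight at least $2r=s/4$.  By
Chebyshev's inequality, the fraction of points of weight below $s/4$ is at
most $4/s\le1/4$.
\end{proof}

Name the leaves of each star $p^0_{xy}$ and $p^1_{xy}$, where
$1\le x,y\le q$.  We call $(x,y)$ the \emph{label} of a leaf and the
superscript its \emph{type}.

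\begin{lemma}[Doubling]
\label{lem:double}
Each star has a set of at most $(q+1)^2$ subcube rows whose span contains, for
every label $(x,y)$, a vector
\[
\rho_{xy}=2e_{p^1_{xy}}-e_{p^0_{xy}}+\zeta_{xy},
\]
where $\zeta_{xy}$ is supported on points of greater weight than the leaves.
\end{lemma}

\begin{proof}
For a set $\Omega$ of leaves, let $[\Omega]$ be the row of the smallest
subcube containing $\Omega$ and the center $c$.  Apart from $c$ and the points
of $\Omega$, this subcube contains only points of weight at least $|c|+2$.
Use the empty set, the $q$ sets $\Omega_x=\{p^1_{xy}:1\le y\le q\}$, the $q$
sets $\Omega^y=\{p^1_{xy}:1\le x\le q\}$, and the $q^2$ sets
\[
\Omega_{xy}=\bigl(\Omega_x\cup\Omega^y\cup\{p^0_{xy}\}\bigr)
\setminus\{p^1_{xy}\}.
\]
In $\rho_{xy}=[\Omega_x]+[\Omega^y]-[\Omega_{xy}]-[\emptyset]$ the center
cancels, and so does every leaf with a different label.
\end{proof}

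The point is that $(q+1)^2$ rows yield $q^2$ such vectors, so a factor of two
costs almost nothing.

\subsection{Producing the Binary Weights}

Divide the $k$ variables into $b=L^6$ blocks of length $s$.  The \emph{frame}
of a point $u\in\{0,1\}^k$ records, for each block, the star of which that
block is a leaf, or the block itself if it is not a leaf.  Given a frame with
$\nu$ leaf blocks, $u$ is specified by $\nu$ labels and a \emph{type word} in
$\{0,1\}^\nu$.

We partition the type words by the bracketing rule of Greene and
Kleitman~\cite{greene1976}.  Repeatedly delete a pair of adjacent letters $01$
until none is left.  The deleted pairs, called \emph{matched}, do not depend
on the order of deletion, and the remaining letters read $1\cdots10\cdots0$.
Words with the same matched pairs form a \emph{chain}, along which the
unmatched letters turn from $0$ to $1$ from left to right.  Each chain has
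exactly one word of weight $\lfloor\nu/2\rfloor$, so for $\nu\ge1$ there are
at most $2^\nu/\sqrt\nu$ chains.

Cut each chain into \emph{segments} of $L+1$ consecutive words, with at most
$L$ words left over.  In a segment, $L$ \emph{active} positions run through
the fillings $1^a0^{L-a}$ for $0\le a\le L$, and the other positions are
constant.  Every other filling of the active positions gives a word with more
matched pairs.  Indeed, the original pairs can still be deleted, because no
unmatched position lies between the two ends of a matched pair, and what then
remains has a $0$ before a $1$.

\begin{proof}[Proof of Proposition~\ref{prop:pack}]
Fixing a frame, a segment and all the labels determines a \emph{path} of
points $u^0,\dots,u^L$, where $u^a$ has the filling $1^a0^{L-a}$.  The paths
and the points with leftover type words partition $\{0,1\}^k$.  Paths that
differ only in the labels of their active blocks form a \emph{group} of
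$q^{2L}$ paths.

For each group, put into $\mathcal A$ all Kronecker products that use a row of
Lemma~\ref{lem:double} in each active block and the point row of the fixed
value in each other block.  There are at most $(q+1)^{2L}$ of these.  Also put
in the point row of every leftover point.

For a uniformly random point, Lemma~\ref{lem:leaves} and Chebyshev's
inequality show that $\nu<b/8$ with probability at most $16/b$.  Given a frame
with $\nu\ge b/8$, the type word is left over with probability at most
$L/\sqrt\nu=O(L^{-2})$.  Hence
\[
|\mathcal A|\le\Bigl(1+\frac1q\Bigr)^{2L}\frac{2^k}{L+1}
+O\Bigl(\frac{2^k}{L^2}\Bigr),
\]
which is the required bound because $q=L^2$.

Define the \emph{priority} of a point to be the pair consisting of its weight
and the number of matched pairs in its type word, compared lexicographically.
Priority is constant along a path.  For a given path, take the product of the
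vectors $\rho_{xy}$ for its labels in the active blocks and the point rows in
the other blocks.  This vector $\varphi$ lies in the span of $\mathcal A$.
When the product is expanded, a term that uses some $\zeta_{xy}$ is supported
on points of greater weight than the path.  The other terms correspond to the
fillings of the active positions, and those off the path have more matched
pairs.  Thus
\begin{equation}
\varphi=\sum_{a=0}^L(-1)^{L-a}2^ae_{u^a}+\psi,
\label{eq:phi}
\end{equation}
where $\psi$ is supported on points of higher priority than the path.

Suppose that a nonzero $z$ with entries in $\{0,\pm1\}$ is orthogonal to
$\mathcal A\otimes\mathcal B$.  Write $z=\sum_ue_u\otimes z_u$, and choose $u$
of highest priority with $z_u\ne0$.  If $u$ is left over, then $z_u$ is
orthogonal to $\mathcal B$ and hence zero, a contradiction.

Otherwise $u$ lies on a path.  The vector $\sum_{u'}\varphi(u')z_{u'}$ is
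orthogonal to $\mathcal B$.  By~\eqref{eq:phi} and the choice of $u$, it
equals $\sum_a(-1)^{L-a}2^az_{u^a}$.  Its entries are integers of absolute
value below $2^{L+1}$, so it is zero.  A signed sum of distinct powers of two
vanishes only when it is empty.  Every $z_{u^a}$ is therefore zero, which is
again a contradiction.
\end{proof}

\subsection{Assembling a Complete Set}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds were proved in Section~\ref{sec:lower}.  For the upper
bounds, put $L=\lceil\log^2n\rceil$ and $R=2^{L+1}$.  Take $\mathcal A$ from
Proposition~\ref{prop:pack} on the first $k=O(\log^{20}n)$ variables, and let
$n'=n-k$.

\emph{Subcube rows.}  Theorem~\ref{thm:int} gives an $R$-detecting set
$\mathcal B$ on the other $n'$ variables with
\begin{equation}
|\mathcal B|\le(1+\varepsilon_n)\frac{L\,2^{n'}}{\alpha n}.
\label{eq:B}
\end{equation}
Then $\mathcal A\otimes\mathcal B$ is a complete set of at most
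$(1+\varepsilon_n)N/(\alpha n)$ subcube rows.

\emph{Haar rows.}  For $1\le i\le n'$, let $\mathcal B_i$ be a $2R$-detecting
set of subcube rows on the last $n'-i$ variables.  Use Theorem~\ref{thm:int}
when $i\le\lceil\log n\rceil$, and use all point rows otherwise.  Put
\[
\mathcal B'=\bigcup_{i=1}^{n'}e_0^{\otimes(i-1)}\otimes(1,-1)\otimes\mathcal B_i .
\]
The sets of the first kind have sizes at most
$(1+\varepsilon_n)L2^{n'-i}/(\alpha n)$, and those of the second kind have
total size at most $2^{n'}/n$.  So $\mathcal B'$ also satisfies the
bound~\eqref{eq:B}.

Let $y$ be an integer vector with $\|y\|_\infty\le R$ that is orthogonal to
$\mathcal B'$.  Suppose that $y$ does not depend on its first $i-1$ variables.
Its difference in variable $i$, as a function of the last $n'-i$ variables,
has entries of absolute value at most $2R$ and is orthogonal to
$\mathcal B_i$, so it vanishes.  By induction $y$ is constant.  Adding the
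all-ones row $\mathbf 1$ to $\mathcal B'$ therefore gives an $R$-detecting
set, and $\mathcal A\otimes(\mathcal B'\cup\{\mathbf 1\})$ is complete.

Every member of $\mathcal A\otimes\mathcal B'$ is a Haar row.  The members of
$\mathcal A\otimes\{\mathbf 1\}$ lie in the span of the $2^k$ Haar rows
$v\otimes\mathbf 1$, where $v$ runs over the rows of one modified Haar matrix
on the first $k$ variables.  Substituting these rows preserves completeness
and adds at most $2^k\le\sqrt N$ to the count.
\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Where the Constant Comes From}

The two halves of the proof reach $\alpha$ from the same three vectors.  The
matrix $\sum_ae_a^{\mathsf T}e_a$ has eigenvalues $3$ and $1$, with the two
Walsh characters of one variable as eigenvectors.  The ratio of their
arithmetic mean to their geometric mean is $2/\sqrt3=2^{2\alpha}$.  In the
lower bound, this ratio limits the variance that a row retains once the low
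Walsh levels are known.  In the upper bound, it is the defect of three lines
at equal angles in Lemma~\ref{lem:hex}.

Variance alone does not settle the question, because integer observations can
be confined to a sublattice and then carry less information than their spread
suggests.  This is the lattice index of~\cite{thornton2026}.  The height is
computed from all the integer points of a subspace, so it already discounts
that index.  Theorem~\ref{thm:greedy} shows that the rows can be chosen so
that the discount has no first-order effect on the count.

\subsection{Scope and What Remains}

Three limits should be stated.  First, the construction proves existence.  Its
greedy step minimizes over rational subspaces, and we give no efficient method
for selecting the rows or for recovering a function from their values.  The
packing step also needs a very large $n$, so nothing here is proposed as a
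practical checker.

Second, Theorem~\ref{thm:lower} concerns policies that learn about the
function only through its coefficients.  It does not cover a set of
coefficients tailored to a reference function whose truth table is already
known.  Nor does it concern a randomized test that is allowed to accept an
inequivalent pair with small probability.

Third, the number of variable orders has not been optimized.
Proposition~\ref{prop:few} shows that a complete set of size $O(N/n)$ uses at
least $\log n-O(1)$ orders, while the construction may use exponentially many.
We do not know whether polynomially many suffice.

\section{Conclusion}

Under one variable order, a set of Haar coefficients that proves equivalence
for every function is as long as the truth table.  When all orders are
available, the least such set has
$\bigl(4/\log_2(4/3)+o(1)\bigr)2^n/n$ members, and the same is true of
cofactor output probabilities.  A single set chosen in advance attains this
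count, and choosing each observation from the earlier values does not improve
it to first order.

\end{document}
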